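# A Short Convergence Proof for the Projected PRP Method with Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou proved that his projected PRP method for minimization over a closed convex set drives the stationarity residual to zero along a subsequence, provided that a level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof which uses nothing about the projection except that it is a nearest point. The proof needs only a continuously differentiable objective and the same bounded level set.

**Key words:** *PRP method, projection, non-descent line search, global convergence*

**Mathematics Subject Classification:** *90C30*

## 1 Introduction

The Polak-Ribière-Polyak (PRP) conjugate gradient method [9, 10] can produce uphill directions when the line search is inexact. Zhou [12] showed that, in unconstrained optimization, this difficulty is overcome by a line search which tolerates summable increases of the objective. In [13] he added a projection onto a closed convex set. His main result [13, Theorem 3.1] states that the stationarity residual has lower limit zero, assuming a bounded level set and a Lipschitz gradient near that set.

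The proof in [13], the only one we know, passes from the projected path along the PRP direction to a second projected path along the negative gradient. It needs four properties of the projection: the variational inequality, nonexpansiveness, a descent estimate on the second path, and the monotonicity of $\|P_\Omega(x-\alpha g)-x\|/\alpha$ in $\alpha$. The last one, due to Gafni and Bertsekas [3] and quoted from [2], is what connects a small trial step with the residual.

Our proof dispenses with the second path and with all four properties. The last trial point rejected by the line search is a nearest point, and we compare it with one feasible point in the direction of the residual. This comparison bounds the residual directly.

The ingredients have precedents. We keep from [13] the argument that the PRP direction approaches the negative gradient when the steps vanish and the gradients do not. That idea goes back to Powell [11] and to Gilbert and Nocedal [4]. Examining the last rejected step is standard [1] and is also done in [13]. Testing a projected or proximal step against a point of a feasible segment is familiar from Nesterov [7]; see also the related lemma in [5, Appendix E]. Nearest-point comparisons are used on nonconvex sets by Olikier and Waldspurger [8] for the projected gradient method, and by Lapucci and Scuppa [6] for a momentum method with a different line search. Our contribution is the shorter route to Zhou's theorem.

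Sect. 2 states the method and one elementary lemma. Sect. 3 contains the convergence proof.

## 2 The Projected PRP Method

Consider the problem

$$\min_{x\in\Omega} f(x), \tag{2.1}$$

where $\Omega\subseteq R^n$ is nonempty, closed and convex, and $f:R^n\to R$ is continuously differentiable with gradient $g$. Let $\|\cdot\|$ be the Euclidean norm and $P_\Omega(x)$ the point of $\Omega$ nearest to $x$. At an iterate $x_k\in\Omega$, put $g_k=g(x_k)$ and

$$r_k=P_\Omega(x_k-g_k)-x_k. \tag{2.2}$$

This is the usual residual, which vanishes exactly at the stationary points of (2.1). The PRP directions are

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}\quad(k\ge1). \tag{2.3}$$

**Algorithm 1.** (Zhou [13])

**Step 0.** Fix $x_0\in\Omega$, $\delta>0$, $\rho\in(0,1)$, $0<\lambda_{\min}\le\lambda_{\max}<\infty$, and numbers $\eta_k>0$ with $\sum_{k\ge0}\eta_k\le\eta<\infty$. Start with $k=0$.

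**Step 1.** Terminate if $r_k=0$.

**Step 2.** Form $d_k$ from (2.3).

**Step 3.** Pick $\sigma_k\in[\lambda_{\min},\lambda_{\max}]$. Let $\alpha_k$ be the first of the numbers $\alpha=\sigma_k,\sigma_k\rho,\sigma_k\rho^2,\ldots$ for which

$$f(P_\Omega(x_k+\alpha d_k))\le f(x_k)-\delta\|\alpha d_k\|^2+\eta_k. \tag{2.4}$$

**Step 4.** Put $x_{k+1}=P_\Omega(x_k+\alpha_kd_k)$, increase $k$ by one, and return to Step 1.

The following lemma merely rewrites the definition of $P_\Omega$. Its special case (2.6) also appears in [8, Proposition 2.1].

**Lemma 2.1.** *Let $x\in\Omega$, $d\in R^n$ and $t>0$, and write $P_\Omega(x+td)=x+tu$. Then*

$$2d^Tw-\|w\|^2\le 2d^Tu-\|u\|^2\quad\text{whenever } x+tw\in\Omega. \tag{2.5}$$

*In particular,*

$$\|u\|^2\le 2d^Tu,\qquad \|u\|\le2\|d\|. \tag{2.6}$$

*Proof.* Since $x+tu$ is the point of $\Omega$ nearest to $x+td$, we have $\|u-d\|\le\|w-d\|$. Squaring gives (2.5). The choice $w=0$ and the Cauchy-Schwarz inequality give (2.6). □

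With $x=x_k$, $d=-g_k$ and $t=1$, (2.6) reads

$$\|r_k\|^2\le-2g_k^Tr_k,\qquad \|r_k\|\le2\|g_k\|. \tag{2.7}$$

**Remark 2.2.** The algorithm is well defined. By (2.7), $r_{k-1}\ne0$ implies $g_{k-1}\ne0$, so $\beta_k$ exists. By (2.6), the left side of (2.4) tends to $f(x_k)$ as $\alpha\downarrow0$. Since $\eta_k>0$, Step 3 ends after finitely many trials.

## 3 Global Convergence

We need only the first part of Assumption 1 in [13].

**Assumption 1.** The set $\Omega_1=\{x\in\Omega\mid f(x)\le f(x_0)+\eta\}$ is bounded.

**Theorem 3.1.** *Let $f$ be continuously differentiable, let $\Omega$ be closed and convex, and suppose that Assumption 1 holds. Then Algorithm 1 either terminates with $r_k=0$ or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|r_k\|=0.$$

*Proof.* Let the sequence be infinite. Summing (2.4) over the accepted steps gives

$$f(x_{k+1})+\delta\sum_{j=0}^k\|\alpha_jd_j\|^2\le f(x_0)+\eta.$$

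So the iterates lie in the compact set $\Omega_1$, on which $f$ is bounded below and $\|g\|\le M$ for some $M$. It follows that $\alpha_kd_k\to0$.

If $\liminf\|g_k\|=0$, we are done by (2.7). We therefore assume that $\|g_k\|\ge\tau>0$ for all large $k$, and prove that $r_k\to0$.

By (2.6), $\|x_{k+1}-x_k\|\le2\|\alpha_kd_k\|\to0$. As $g$ is uniformly continuous on bounded sets, $g_k-g_{k-1}\to0$, and so $\beta_k\to0$. Then $\|d_k\|\le M+\frac12\|d_{k-1}\|$ for large $k$. Hence $\{d_k\}$ is bounded and

$$d_k+g_k=\beta_kd_{k-1}\to0. \tag{3.1}$$

In particular $\|d_k\|\ge\tau/2$ for large $k$, which forces $\alpha_k\to0$.

For large $k$ we thus have $\alpha_k<\lambda_{\min}$, so the stepsize $t_k=\alpha_k/\rho$ was tried and violated (2.4). Write $P_\Omega(x_k+t_kd_k)=x_k+t_ku_k$. Here $t_k\to0$, and $\{u_k\}$ is bounded by (2.6). The violation of (2.4), the mean value theorem and the uniform continuity of $g$ give

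$$-\delta t_k\|d_k\|^2<\frac{f(x_k+t_ku_k)-f(x_k)}{t_k}=g_k^Tu_k+o(1).$$

The left side tends to zero, so (3.1) yields

$$d_k^Tu_k\le o(1). \tag{3.2}$$

Finally, $x_k$ and $x_k+r_k$ lie in the convex set $\Omega$, and hence so does $x_k+t_kr_k/2$ once $t_k\le2$. We may therefore take $w=r_k/2$ in (2.5). Noting that $\|r_k\|\le2M$, and applying (2.7), (3.1), (2.5) and (3.2) in this order, we get

$$\tfrac14\|r_k\|^2\;\le\;-g_k^Tr_k-\tfrac14\|r_k\|^2\;=\;d_k^Tr_k-\tfrac14\|r_k\|^2+o(1)\;\le\;2d_k^Tu_k+o(1)\;\le\;o(1).$$

Thus $r_k\to0$. □

**Remark 3.2.** Theorem 3.1 contains [13, Theorem 3.1], which concerns a smooth $f$ and assumes in addition that $g$ is Lipschitz continuous on $N\cap\Omega$ for a convex neighborhood $N$ of $\Omega_1$. Under that extra assumption, our proof applies even if "smooth" is read as merely differentiable. Indeed, it evaluates $g$ only at the iterates and on the segments $[x_k,x_k+t_ku_k]$, which lie in $N\cap\Omega$ for large $k$.

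**Remark 3.3.** Under the hypotheses of Theorem 3.1, the proof shows that the whole sequence $\{r_k\}$ tends to zero whenever $\liminf\|g_k\|>0$. This covers every infinite run if $g$ has no zero in $\Omega_1$.

## 4 Conclusions

We have reproved Zhou's theorem, $\liminf\|r_k\|=0$, for a continuously differentiable objective on a closed convex set with bounded level set $\Omega_1$. One comparison of distances, between the rejected trial point and the feasible point $x_k+t_kr_k/2$, replaces Lemmas 2.3–2.5 of [13], the auxiliary projected gradient path, and the error estimate between the two paths. Lipschitz continuity of the gradient is not needed.
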